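# The Asymptotic Price of Tail Mis-match in Finite-Armed Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit algorithm is usually given a sub-Gaussian parameter $s$, and the given value is often too large. Tang et al. (2021) proposed BootLinUCB to reduce the cost of this mis-match under symmetric noise. We determine how far the cost can be reduced, measured by the coefficient of $\ln T$ in the regret on a fixed instance. We consider $A$ arms in dimension $d$, recurring arm sets with unique best arms, and arm-dependent noise densities that do not change over time.

Under symmetry, the optimal coefficient stops growing at a finite $s$. Beyond that point, an algorithm with no tail information is optimal. For unimodal noise this happens once $s^2$ exceeds every arm's squared tail parameter plus its squared gap. The limiting coefficient exceeds the known-variance Gaussian one by at most $2d$ times the largest gap.

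Without symmetry, the optimal coefficient is $(1+o(1))\pi_1 s\sqrt{2\ln s}$ as $s\to\infty$, where $\pi_1$ is the 1-summing constant of a normed space built from the arms. Finally, on a fixed arm set and with the confidence levels of its regret theorem, BootLinUCB has coefficient at least $2A(d-1)s$.

## Introduction

Upper confidence bound (UCB) algorithms take a bound on the reward tails as input. A cautious user overstates this bound and pays for it in exploration. The following example fixes ideas.

**Example 1.** *There are ten arms, whose features are the standard basis of $\mathbb R^{10}$. One arm is better than each of the others by $0.5$. The noise is Gaussian with standard deviation $0.1$. If the noise law is known, the optimal asymptotic regret is $0.36\ln T$. Suppose that the decision maker knows only that the noise is symmetric and $s$-sub-Gaussian.*

BootLinUCB (Tang et al. 2021) was designed for this situation. It estimates the confidence width by the multiplier bootstrap, so that $s$ enters only through a second-order correction. It is natural to ask whether the remaining dependence on $s$ is necessary, and what symmetry contributes. For Example 1, our results give the following answer.

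**Example 2.** *In Example 1, the optimal coefficient of $\ln T$ is the same for every $s\ge0.51$. It lies between $6.49$ and $9.36$, and an algorithm that is never told $s$ attains it. The coefficient of BootLinUCB, with the confidence levels of its regret theorem, is at least $180s$. If symmetry cannot be assumed, the optimal coefficient is asymptotic to $9s\sqrt{2\ln s}$.*

We prove such statements for arbitrary finite feature sets. We assume recurring arm sets, unique best arms and time-invariant noise densities. Optimality is among algorithms that may know the horizon and have sub-polynomial regret on the specified noise class. Write $\Delta_a$ for the gap of arm $a$ and $\sigma_a<s$ for its true tail parameter. Let $m\ge1$ be the codimension of the span of the best arms' features. Our contributions are:

- We characterize the optimal coefficient for each specified tail, with or without symmetry, by a lower bound and a matching algorithm.
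- We show that under symmetry the coefficient saturates at a finite $s$. For unimodal noise it is constant once $s^2\ge\max_a(\sigma_a^2+\Delta_a^2)$. This threshold is exact for Gaussian noise and linearly independent features.
- We show that the saturated coefficient is at most the known-variance Gaussian coefficient plus $2m\Delta_{\max}$, whatever the number of arms.
- We show that without symmetry the coefficient is asymptotic to $\pi_1s\sqrt{2\ln s}$. The constant $\pi_1\in[\sqrt m,m]$ does not depend on the noise.
- We prove the lower bound $2A(d-1)s$ for BootLinUCB on a fixed arm set. Its ratio to the optimal coefficient under symmetry is therefore unbounded in $s$.

## Related Work

Earlier work falls into an *instance-optimality line* and a *robustness line*.

In the first line, optimal coefficients are values of information-constrained programs (Burnetas and Katehakis 1996; Graves and Lai 1997). For linear bandits with Gaussian noise of known variance, they are attained by Lattimore and Szepesvári (2017), and with contexts by Hao, Lattimore, and Szepesvári (2020). Nonparametric classes have been treated for unrelated arms (Honda and Takemura 2010; Agrawal, Juneja, and Koolen 2021). Dong and Ma (2023) and Wagenmaker and Foster (2023) treat general models under regularity conditions on the model class.

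Our general lower bound uses the standard change of measure. Our algorithm follows the estimate, test and commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). We carry this scheme out for classes as large as that of all symmetric laws. Our main contribution is the analysis of the resulting coefficients as functions of $s$.

In the second line, logarithmic regret is impossible if the noise is only known to be sub-Gaussian with some parameter (Lattimore 2017; Ashutosh et al. 2021). Theorem 5 gives the exact rate of this breakdown. Jun and Kim (2024) reduce the effect of an overstated parameter on worst-case upper bounds for linear bandits.

For symmetric noise and unrelated arms, Hao et al. (2019) use a corrected bootstrap. Khorasani and Weyer (2023) and Tamás, Szentpéteri, and Csáji (2024) remove the tail input in that setting. These works prove upper bounds and do not identify the optimal coefficient.

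We borrow three further ideas. The Jensen–Shannon divergence from the reflected law is the classical information bound for testing symmetry (Nikitin 1995). Lemma 2 is a form of the duality between e-variables and reverse information projections (Grünwald, de Heide, and Koolen 2024). The constant $\pi_1$ and its range come from Banach space theory (Pietsch 1967; Garling and Gordon 1971).

## Contextual Bandit Model

Each arm $a\in\mathcal A=\{1,\dots,A\}$ has a known feature $x_a\in\mathbb R^d$. In round $t$, the decision maker selects $a_t$ from a set $\mathcal A_t\subseteq\mathcal A$ and receives $\mu_{a_t}+W_{a_t,t}$, where $\mu_a=x_a^T\theta_*$. The noise variables are independent, and $W_{a,t}$ has law $P_a$. We write $W_a$ for a variable with this law. An *instance* is a pair $(\theta_*,(P_a)_a)$, and the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_a-\mu_{a_t}\Big).$$

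The following assumption holds throughout. It includes the case $\mathcal A_t=\mathcal A$.

**Assumption 1.** *The features span $\mathbb R^d$. The sets $\mathcal A_t$ are deterministic members of a known family $\mathcal M$ that covers $\mathcal A$. For some $T_0$, every member of $\mathcal M$ occurs in every $T_0$ consecutive rounds.*

We consider three kinds of noise class $\mathcal Z$:

- $\mathcal G_s$ consists of the laws $Q$ with $\int e^{\gamma z}dQ(z)\le e^{\gamma^2s^2/2}$ for all $\gamma\in\mathbb R$.
- $\mathcal S_s$ consists of the symmetric members of $\mathcal G_s$.
- $\mathcal S_\infty$ consists of all laws symmetric about zero, with no moment condition.

Let $\sigma_a\in[0,\infty]$ be the smallest sub-Gaussian parameter of $P_a$.

**Definition 1.** *An algorithm, which may depend on $T$, is $\mathcal Z$-consistent if $\mathcal R_T=o(T^\varepsilon)$ for all $\varepsilon>0$, all $\theta_*\in\mathbb R^d$ and all $P_1,\dots,P_A\in\mathcal Z$.*

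The gap of an arm is the least regret at which it can be played:
$$\Delta_a=\min_{M\in\mathcal M:\,a\in M}\Big(\max_{b\in M}\mu_b-\mu_a\Big).$$
Let $\mathcal O=\{a:\Delta_a=0\}$, $\mathcal B=\mathcal A\setminus\mathcal O$ and $\Delta_{\max}=\max_a\Delta_a$. The parameter changes that the best arms cannot detect form the space
$$E=\{u:x_a^Tu=0\ \ \forall a\in\mathcal O\},\qquad \|u\|_E=\max_{a\in\mathcal B}\frac{|x_a^Tu|}{\Delta_a},\qquad m=\dim E.$$
Since the features span $\mathbb R^d$, $\|\cdot\|_E$ is a norm. If $\mathcal A_t=\mathcal A$ and there is a unique best arm with nonzero feature, then $m=d-1$.

**Assumption 2.** *Every $M\in\mathcal M$ has a unique best arm, and $m\ge1$.*

## Optimal Regret under a Specified Tail

We first define the optimal coefficient and state the lower bound. We then construct test functions and use them in a matching algorithm.

### Regret Lower Bound

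Fix a class $\mathcal Z$ and an instance with noise in $\mathcal Z$. Let $P_a^v$ be the law of $W_a-v$. One reward provides the following amount of evidence against a shift of $\mu_a$ by $v$:
$$K_a(v)=\inf_{Q\in\mathcal Z}\mathrm{KL}(P_a^v\|Q).$$
Let $\mathcal U=\{u\in E:x_b^Tu\ge\Delta_b\text{ for some }b\in\mathcal B\}$. With the convention $0\cdot\infty=0$, define
$$c(\mathcal Z)=\inf\Big\{\sum_{a\in\mathcal B}\eta_a\Delta_a:\ \eta\ge0,\ \ \sum_{a\in\mathcal B}\eta_aK_a(x_a^Tu)\ge1\ \ \forall u\in\mathcal U\Big\}.\tag{1}$$
For $u\in E$, we have $\|u\|_E\ge1$ exactly when $u$ or $-u$ belongs to $\mathcal U$.

**Assumption 3.** *Each $P_a$ has a density. If $s<\infty$, then $\max_a\sigma_a<s$.*

**Lemma 1.** *Under Assumption 3, each $K_a$ is finite and upper semicontinuous on $\mathbb R$.*

**Theorem 1.** *Under Assumptions 2 and 3, every $\mathcal Z$-consistent algorithm satisfies*
$$\liminf_{T\to\infty}\mathcal R_T/\ln T\ge c(\mathcal Z).$$

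All proofs are in the supplementary material that follows the references.

### A Matching Algorithm

Set $K_a(\pm\infty)=\infty$ if $s<\infty$, and $K_a(\pm\infty)=\ln2$ if $\mathcal Z=\mathcal S_\infty$.

**Lemma 2.** *There are continuous functions $\psi_1=0,\psi_2,\dots$ of bounded variation, depending only on $\mathcal Z$, such that $\int e^{\psi_i}dQ\le1$ for all $Q\in\mathcal Z$ and, for every $P_a\in\mathcal Z$,*
$$K_a(v)=\sup_i\mathbb E\,\psi_i(W_a-v),\qquad v\in[-\infty,\infty].$$
*Moreover, $0<K_a(v)\le K_a(\pm\infty)$ for $v\ne0$.*

Let $T\ge3$ and $\ell=\ln T$. Let $B_j$ be one plus the largest total variation of $\psi_1,\dots,\psi_j$. The algorithm uses the largest $j$ with $j^3B_j\le\ell^{1/8}$, so $j\to\infty$ as $T\to\infty$. For a distribution function $F$, put
$$k_j(F,y)=\max_{i\le j}\int\psi_i(r-y)\,dF(r).$$
The location estimate $\hat\mu$ from rewards $r_1,\dots,r_n$ is their average if $\mathcal Z=\mathcal G_s$. Otherwise it is the root of $\sum_i\tanh(r_i-\hat\mu)=0$.

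**Algorithm 1** (for the class $\mathcal Z$)

1. Collect $\lceil\sqrt\ell\rceil$ rewards from each arm, with empirical distribution function $\hat F_a$. From the estimates $\hat\mu_a$, compute gaps $\hat\Delta_a$ and a best arm $\hat a(M)$ of each $M$. Let
$$\Theta=\{\theta:x_b^T\theta\ge x_{\hat a(M)}^T\theta\text{ for some }M\in\mathcal M,\ b\in M\setminus\{\hat a(M)\}\}.$$
2. Choose $\hat\eta\in\{1/j,2/j,\dots,j\}^A$ to minimize $\sum_a\hat\eta_a\hat\Delta_a$ subject to
$$\sum_a\hat\eta_ak_j(\hat F_a,x_a^T\theta)\ge1+2/j\qquad\forall\theta\in\Theta.$$
If no choice is feasible, go to step 5.
3. Collect $n_a=\lceil\hat\eta_a\ell\rceil$ new rewards from each arm $a$, in an arm set that attains $\hat\Delta_a$. Let $\tilde F_a$ be their empirical distribution function. When no such reward is due, play $\hat a(\mathcal A_t)$.
4. If $\sum_an_ak_j(\tilde F_a,x_a^T\theta)\ge\ell+A\ln j$ for all $\theta\in\Theta$, play $\hat a(\mathcal A_t)$ in all remaining rounds.
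5. Otherwise, collect $\lceil\ell^2\rceil$ new rewards from each arm. Estimate the locations again and play greedily with these estimates.

**Theorem 2.** *Algorithm 1 has regret $O(\ln^2T)$ on every instance with noise in $\mathcal Z$. Under Assumption 2,*
$$\limsup_{T\to\infty}\mathcal R_T/\ln T\le c(\mathcal Z)<\infty.$$

**Remark:** Under Assumptions 2 and 3, $c(\mathcal Z)$ is thus the optimal coefficient. For $\mathcal Z=\mathcal S_\infty$, Algorithm 1 uses no tail information, and we call it the *tail-free algorithm*. We make no claim about its computational efficiency.

## Price of Tail Mis-match

We now fix the instance and vary $s$. We treat symmetric noise, then non-symmetric noise, and then compare with BootLinUCB.

### Symmetric Noise

For symmetric $P_a$, define
$$\bar P_a^v=\tfrac12(P_a^v+P_a^{-v}),\qquad J_a(v)=\mathrm{KL}(P_a^v\|\bar P_a^v).$$
The function $J_a$ is even and at most $\ln2$.

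**Lemma 3.** *Let $\mathcal Z=\mathcal S_s$ with $s\le\infty$, and let $P_a\in\mathcal Z$.*

*(a) $K_a(v)=J_a(v)+\min_{Q\in\mathcal S_s}\mathrm{KL}(\bar P_a^v\|Q)$. In particular, $K_a(v)=J_a(v)$ if $s=\infty$ or $\sigma_a^2+v^2\le s^2$.*

*(b) If $P_a$ has a unimodal density, then $J_a$ is nondecreasing on $[0,\infty)$.*

*(c) If $P_a$ has variance $\tau_a^2\in(0,\infty)$, then $J_a(v)\ge v^2/(2\tau_a^2+2v^2)$.*

**Remark:** For Gaussian noise, $dP_a^v/d\bar P_a^v=e^{\gamma z}/\cosh(\gamma z)$ with $\gamma=-v/\sigma_a^2$. Over a sample, the denominators multiply to the moment generating function of the Rademacher bootstrap. The residuals $z$ here are taken at the hypothesized mean, whereas BootLinUCB takes them at the estimated mean.

The next theorem shows that a sufficiently loose tail bound has no asymptotic value.

**Theorem 3.** *Suppose Assumption 2 holds and each $P_a$ has a symmetric sub-Gaussian density. Consider $s>\max_a\sigma_a$, and put $s_*^2=\max_{a\in\mathcal B}(\sigma_a^2+\Delta_a^2)$.*

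*(a) $c(\mathcal S_s)=c(\mathcal S_\infty)$ for all sufficiently large finite $s$.*

*(b) If the densities are unimodal, this equality holds whenever $s\ge s_*$.*

*(c) If the noise is Gaussian and the features are linearly independent, it holds only when $s\ge s_*$.*

**Remark:** Suppose all arms have unimodal noise with the same parameter $\sigma$. Overstating $\sigma$ by the factor $\sqrt{1+\Delta_{\max}^2/\sigma^2}$ already costs as much as giving no bound at all. For small gaps this factor is close to one.

To bound the saturated coefficient, let $c_0$ be the value of (1) with $K_a(v)$ replaced by $v^2/(2\tau_a^2)$. This is the classical program for Gaussian noise with known variances.

**Theorem 4.** *Suppose Assumption 2 holds and each $P_a$ is symmetric with variance $\tau_a^2\in(0,\infty)$. Then*
$$c(\mathcal S_\infty)\le c_0+2m\Delta_{\max}.$$
*The constant $2$ cannot be replaced by any number below $1/\ln2$.*

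**Remark:** The term $c_0$ appears with factor one. Although all $A$ noise laws are unknown and may differ, the extra term does not grow with $A$.

### Non-Symmetric Noise

Tang et al. (2021) point to non-symmetric noise as an open difficulty for the bootstrap. We show that for every method it makes the price of mis-match unbounded. The rate involves the following constant.

**Definition 2.** *Let*
$$\pi_1=\min\Big\{\sum_{a\in\mathcal B}w_a:\ w\ge0,\ \ \sum_{a\in\mathcal B}w_a\frac{|x_a^Tu|}{\Delta_a}\ge\|u\|_E\ \ \forall u\in E\Big\}.$$

By Pietsch's domination theorem, this is the 1-summing norm of the identity on $(E,\|\cdot\|_E)$. Our proofs use only the displayed formula.

**Theorem 5.** *Suppose Assumption 2 holds and each $P_a$ is sub-Gaussian. Then*
$$\lim_{s\to\infty}\frac{c(\mathcal G_s)}{s\sqrt{2\ln s}}=\pi_1,\qquad\sqrt m\le\pi_1\le m.$$
*Linearly independent features have $\pi_1=m$. For every $m$ there is an instance with $\pi_1\le\sqrt{2m}$.*

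**Remark:** The true noise may itself be symmetric. The cost comes from having to rule out rare, large, one-sided rewards.

The lower bounds behind Theorems 3(b) and 5 use only parameters $\theta_*+u$ with $\|u\|_E\le2$. They therefore also apply to algorithms that know a norm bound, provided these parameters satisfy it.

### Regret of BootLinUCB

Take $\mathcal A_t=\mathcal A$, $\|x_a\|\le S$ and $\|\theta_*\|\le L$. Before round $t$, let $n_a$ be the number of plays of arm $a$ and let $\hat\theta$ be the ridge estimate with parameter $\lambda>0$. Put
$$V=\lambda I+\sum_an_ax_ax_a^T,\qquad H_{ab}=x_a^TV^{-1}x_b,\qquad D_a=\Big(\sum_bn_bH_{ab}^2H_{bb}\Big)^{1/2}.$$
We use the oracle in Theorem 5 of Tang et al. (2021), evaluated on the data available before round $t$. An arm outside the span of past features has index $+\infty$. Any other arm has index
$$\min\{x_a^T\hat\theta+\hat q_a,\,2SL\}+b_a+\kappa_tD_a,\qquad\kappa_t=\beta\Big(\frac{\alpha_t}{2A}\Big)\sqrt{2\ln\frac2{\alpha_t\delta}}.$$

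Here $\hat q_a$ is the $(1-\alpha_t(1-\delta)/2)$-quantile of $\sum_{i<t}w_iH_{aa_i}\hat\epsilon_i$, with Rademacher signs $w_i$ and fitted residuals $\hat\epsilon_i$. Both versions of their ridge term $b_a$ satisfy $|b_a|\le L\sqrt{\lambda H_{aa}}$. Their Lemma 1 and Theorem 6 prescribe
$$\beta(\alpha)=s\sqrt{2\ln(1/\alpha)},\qquad1/\alpha_t=t\binom{t+A-2}{A-1}.$$

**Theorem 6.** *Suppose $\mathcal A_t=\mathcal A$, the best arm is unique and the noise is sub-Gaussian. With the above choices and any fixed $s>0$ and $\delta\in(0,1)$, BootLinUCB satisfies*
$$\liminf_{T\to\infty}\mathcal R_T/\ln T\ge2A(d-1)s.$$

**Remark:** This bound does not depend on the gaps or on the true noise level. The second-order correction alone makes the regret coefficient grow at least linearly in $s$. By Theorems 2 and 4, this growth is avoidable under symmetry.

## Conclusion

We determined the asymptotic price of an overstated tail for finitely many arms, recurring arm sets with unique best arms, and time-invariant noise densities. Under symmetry the price saturates, and a tail-free algorithm is optimal from the saturation point onward. Without symmetry it grows as $\pi_1s\sqrt{2\ln s}$. These results concern a fixed instance as $T\to\infty$. They do not address worst-case regret, and we leave open an efficient algorithm with matching finite-time bounds.

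## Supplementary Material

### Standard Facts

**(F1)** For laws on a compact metric space, with suprema over continuous $\psi$,
$$\mathrm{KL}(P\|Q)=\sup_\psi\Big\{\int\psi\,dP-\ln\int e^\psi dQ\Big\}=\sup_\psi\Big\{\int\psi\,dP+1-\int e^\psi dQ\Big\}.$$

**(F2)** Let $f(y,z)$ be convex and continuous in $y$ on a compact convex set, and concave and continuous in $z$ on a convex set. Then $\min_y\sup_zf=\sup_z\min_yf$ (Sion 1958).

**(F3)** Consider two instances with reward laws $F_a$ and $F'_a$, and let $N_a$ count the plays of $a$ up to round $T$. Every event $G$ determined by these rounds satisfies
$$\mathbb P(G)+\mathbb P'(G^c)\ge\tfrac12\exp\Big(-\sum_a\mathbb E[N_a]\,\mathrm{KL}(F_a\|F_a')\Big)$$
(Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1).

**(F4)** The empirical distribution function of $n$ independent samples from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>\xi)\le2e^{-2n\xi^2}$ (Massart 1990).

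**(F5)** Let finitely many linear functionals $y_a$ span the dual of an $m$-dimensional space. Some probability vector $p$ satisfies $\max_ay_a(u)^2\le m\sum_ap_ay_a(u)^2$ for all $u$ (Kiefer and Wolfowitz 1960).

**(F6)** A centered Bernoulli variable with success probability $p<1/2$ is sub-Gaussian with squared parameter $(1-2p)/\big(2\ln\frac{1-p}p\big)$ (Kearns and Saul 1998; Berend and Kontorovich 2013).

Write $\bar{\mathbb R}=[-\infty,\infty]$. We also use an elementary observation.

**(F7)** Let $\mathcal V\subseteq\mathbb R^n$ be a finite union of closed polyhedra. Every point $v$ of its closure in $\bar{\mathbb R}^n$ agrees with some $v'\in\mathcal V$ on all coordinates where $v$ is finite. Indeed, the projection of $\mathcal V$ onto these coordinates is a finite union of polyhedra, and so is closed.

### Proof of Lemma 1

Fix $a$ and $v$. We claim that there is $\rho>0$ such that, whenever $|v'|\le h:=|v|+1$, some $R\in\mathcal Z$ satisfies $R\ge\rho P_a^{v'}$.

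Let $R$ give weight $\rho$ to $P_a^{v'}$, weight $\rho$ to its reflection, and weight $1-2\rho$ to the point zero. For $\mathcal S_\infty$, take $\rho=1/2$. For finite $s$, the moment generating function of $R$ is at most
$$1+2\rho\big(e^{\gamma^2\sigma_a^2/2}\cosh(\gamma h)-1\big).$$
The ratio of $e^{\gamma^2s^2/2}-1$ to the bracket is positive and continuous for $\gamma\ne0$. It has a positive limit at zero, and it diverges at infinity because $\sigma_a<s$. So a small $\rho$ works. In particular, $K_a(v)\le\ln(1/\rho)$.

Now take $Q\in\mathcal Z$ with $\mathrm{KL}(P_a^v\|Q)<\infty$, take $\varepsilon\in(0,1)$, and let $v'\to v$. Write $P_a^{v'}=\nu_1+\nu_2$ with $\nu_1=P_a^{v'}\wedge P_a^v$. Translation is continuous in $L^1$, so $\nu_2(\mathbb R)\to0$.

The law $(1-\varepsilon)Q+\varepsilon R$ belongs to $\mathcal Z$. The log-sum inequality gives
$$K_a(v')\le\int\ln\frac{d\nu_1}{dQ}\,d\nu_1+\ln\frac1{1-\varepsilon}+\nu_2(\mathbb R)\ln\frac1{\varepsilon\rho}.$$
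The density $d\nu_1/dQ$ is at most $f=dP_a^v/dQ$ and converges to $f$ in $L^1(Q)$. By dominated convergence, with dominating function $|f\ln f|+1/e$, the first term tends to $\mathrm{KL}(P_a^v\|Q)$. Letting $\varepsilon\to0$ and taking the infimum over $Q$ proves the lemma. ∎

### Proof of Theorem 1

We may assume that the lower limit is finite. Since $\mathcal R_T\ge\sum_a\Delta_a\mathbb EN_a$, some subsequence attains the lower limit and has $\mathbb EN_a/\ln T\to\eta_a<\infty$ for all $a\in\mathcal B$. It suffices to show that $\eta$ is feasible in (1).

Take $u\in E$ with $x_b^Tu>\Delta_b$ for some $b\in\mathcal B$. Consider the instance with parameter $\theta_*+u$ and noise laws $Q_a\in\mathcal Z$. Here $Q_a=P_a$ for $a\in\mathcal O$, and the other $Q_a$ are arbitrary subject to $\mathrm{KL}(P_a^{x_a^Tu}\|Q_a)<\infty$.

Let $M$ attain $\Delta_b$. The originally best arm of $M$ is suboptimal in the new instance. Let $G$ be the event that this arm is played in at most half of the rounds with $\mathcal A_t=M$. There are at least $\lfloor T/T_0\rfloor$ such rounds, so consistency gives $\mathbb P(G)+\mathbb P'(G^c)\le T^{-1+o(1)}$. By (F3),
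$$\sum_{a\in\mathcal B}\eta_a\,\mathrm{KL}(P_a^{x_a^Tu}\|Q_a)\ge1.$$
Taking infima over the $Q_a$ gives the constraint at $u$. For a general $u\in\mathcal U$, apply this to $(1+\varepsilon)u$, let $\varepsilon\to0$ and use Lemma 1. ∎

### Proof of Lemma 2

For finite $s$, let $\bar{\mathcal Z}=\mathcal Z$. Its defining constraints are weakly closed on $\bar{\mathbb R}$ and exclude mass at $\pm\infty$. For $\mathcal S_\infty$, let $\bar{\mathcal Z}$ consist of all symmetric laws on $\bar{\mathbb R}$. In both cases $\bar{\mathcal Z}$ is convex and weakly compact. Moreover,
$$K_a(v)=\min_{Q\in\bar{\mathcal Z}}\mathrm{KL}(P_a^v\|Q),\qquad v\in\bar{\mathbb R}.$$
For finite $v$, this holds because conditioning $Q$ on $\mathbb R$ cannot increase a finite divergence. For infinite $v$, the law $P_a^v$ is a point mass at infinity, and the minimum equals the defined value.

By (F1) and (F2), followed by optimization over an additive constant in $\psi$,
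$$K_a(v)=\sup_{\psi\in C(\bar{\mathbb R})}\Big\{\int\psi\,dP_a^v-\ln\max_{Q\in\bar{\mathcal Z}}\int e^\psi dQ\Big\}.$$
The expression in braces is continuous in the uniform norm. We may therefore restrict $\psi$ to a countable dense set of piecewise linear functions that are constant near each end of the line. Subtract the logarithmic term from each of them and add the zero function to the list. This gives the $\psi_i$.

For $v\ne0$, the law $P_a^v$ is not in $\bar{\mathcal Z}$, because its mean or center of symmetry is not zero. The minimum is attained, so $K_a(v)>0$. For $\mathcal S_\infty$, the choice $Q=\bar P_a^v\ge P_a^v/2$ gives $K_a(v)\le\ln2$. ∎

### Proof of Theorem 2

For some instance-dependent $b>0$, an estimate from $n$ rewards satisfies
$$\mathbb P(|\hat\mu_a-\mu_a|>\xi)\le2e^{-bn\xi^2},\qquad0<\xi\le1.\tag{2}$$
For the average, this is the sub-Gaussian tail bound. For the other estimate, it follows from Hoeffding's inequality and $\mathbb E\tanh(W_a+\xi)\ge\xi\,\mathbb E\cosh^{-2}(|W_a|+1)$.

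*Consistency.* All collection steps together last $O(\ell^2)$ rounds. If some $\hat a(M)$ is suboptimal, then $\theta_*\in\Theta$. Passing step 4 then requires indices $i_1,\dots,i_A\le j$ for which the sum of $\psi_{i_a}$ over the noise values collected in step 3 is at least $\ell+A\ln j$.

Given step 1, the exponential of each such sum has mean at most one. Markov's inequality and a union bound over the $j^A$ choices bound the probability of a wrong commitment by $1/T$. By (2), step 5 errs with probability $e^{-\Omega(\ell^2)}$. Wrong commitments thus contribute $O(1)$ to the regret, and $\mathcal R_T=O(\ell^2)$.

*A feasible allocation.* Now let Assumption 2 hold. By Lemma 2, $K_b$ is lower semicontinuous and positive on $[\Delta_b,\infty]$ for $b\in\mathcal B$. Hence a large constant vector is feasible in (1), and $c(\mathcal Z)<\infty$.

Fix a feasible $\eta$ and $\varepsilon>0$. Let $\Theta_*$ be the set $\Theta$ formed from the true best arms, and let
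$$\mathcal V=\{(x_a^T(\theta-\theta_*))_a:\theta\in\Theta_*\}.$$
Put $k_a^j(v)=\max_{i\le j}\mathbb E\psi_i(W_a-v)$ and
$$G_j(v)=j\sum_{a\in\mathcal O}k_a^j(v_a)+(1+\varepsilon)\sum_{a\in\mathcal B}\eta_ak_a^j(v_a).$$
These functions are continuous on $\bar{\mathbb R}^A$ and nondecreasing in $j$. We claim that their limit is at least $1+\varepsilon$ on the closure of $\mathcal V$.

If $v_a\ne0$ for some $a\in\mathcal O$, the limit is infinite. Otherwise, let $v'=(x_a^Tu)_a\in\mathcal V$ be given by (F7). Then $u\in E$. Under $\theta_*+u$, some arm $b$ is at least as good as the originally unique best arm of a set containing it. Hence $x_b^Tu$ is positive and at least $\Delta_b$, so $b\in\mathcal B$ and $u\in\mathcal U$. Lemma 2 gives $K_a(v_a)\ge K_a(v'_a)$ for all $a$, and the claim follows from the feasibility of $\eta$.

The open sets $\{G_j>1+\varepsilon/2\}$ increase and cover a compact set containing $\mathcal V$. Therefore
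$$G_j>1+\varepsilon/2\ \text{ on }\mathcal V\quad\text{for all large }j.\tag{3}$$
Define $\eta^j_a=j$ on $\mathcal O$. On $\mathcal B$, let $\eta_a^j$ be $(1+\varepsilon)\eta_a$ rounded up to the grid of step 2.

*Regret.* Let $\xi=\ell^{-1/8}$ and let $F_a$ be the reward distribution function of arm $a$. Consider the event that all of $|\hat\mu_a-\mu_a|$, $\|\hat F_a-F_a\|_\infty$ and, if step 3 is run, $\|\tilde F_a-F_a\|_\infty$ are at most $\xi$. Each sample has size at least $\sqrt\ell$. By (2) and (F4), this event fails with probability $O(e^{-\Omega(\ell^{1/4})})$. Collection rounds on its complement therefore contribute $o(1)$.

On the event, for large $T$, the estimated best arms are correct. Integration by parts gives
$$|k_j(F,y)-k_j(F',y)|\le B_j\|F-F'\|_\infty.$$
So replacing one of the families $(F_a)$, $(\hat F_a)$, $(\tilde F_a)$ by another changes the sum in step 2 by at most $2AjB_j\xi\le2A/j^2\le1/j$, for any grid vector.

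By (3), $\eta^j$ is feasible in step 2. The statistic in step 4 is at least $(1+1/j)\ell\ge\ell+A\ln j$, so the algorithm commits correctly. Step 1 costs $O(\sqrt\ell)$, and step 3 costs at most
$$\sum_a(\hat\eta_a\ell+1)(\hat\Delta_a+2\xi)\le\ell\Big(\sum_a\eta_a^j\Delta_a+4Aj\xi\Big)+O(1)=\ell\Big((1+\varepsilon)\sum_{a\in\mathcal B}\eta_a\Delta_a+o(1)\Big).$$
Let $\varepsilon\to0$ and take the infimum over $\eta$. ∎

### Proof of Lemma 3

(a) Let $Q$ be symmetric. Then $P_a^v\ll Q$ exactly when $\bar P_a^v\ll Q$. In that case $d\bar P_a^v/dQ$ is even, so its logarithm has the same integral under $P_a^v$ and $\bar P_a^v$. This gives
$$\mathrm{KL}(P_a^v\|Q)=J_a(v)+\mathrm{KL}(\bar P_a^v\|Q).$$
The minimum is attained at $\bar P_a^v$ if $s=\infty$, and by compactness otherwise. Finally, $\bar P_a^v$ has moment generating function $\mathbb E[e^{\gamma W_a}]\cosh(\gamma v)\le e^{\gamma^2(\sigma_a^2+v^2)/2}$.

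(b) Let $f$ be the density, and put
$$\phi(p,q)=(p+q)\ln(p+q)-p\ln p-q\ln q=\int_0^p\!\!\int_0^q\frac{dy\,dy'}{y+y'}.$$
With $I_y=\{f>y\}$, Tonelli's theorem gives
$$\ln2-J_a(v)=\frac12\int\phi\big(f(z+v),f(z-v)\big)\,dz=\frac12\int_0^\infty\!\!\int_0^\infty\frac{|(I_y-v)\cap(I_{y'}+v)|}{y+y'}\,dy\,dy'.$$
The sets $I_y$ are centered intervals, so each overlap is nonincreasing in $v\ge0$.

(c) Write $dP_a^v/d\bar P_a^v=1+g$, where $g$ is odd and $|g|\le1$. Then
$$J_a(v)=\frac12\int\big[(1+g)\ln(1+g)+(1-g)\ln(1-g)\big]d\bar P_a^v\ge\frac12\int g^2d\bar P_a^v.$$
Also $-v=\int zg(z)\,d\bar P_a^v$. By Cauchy–Schwarz, $v^2\le(\tau_a^2+v^2)\int g^2d\bar P_a^v$. ∎

### Proof of Theorem 3

Write $c_\infty=c(\mathcal S_\infty)$. It is finite by Theorem 2, and positive because $J_a\le\ln2$ and $\mathcal U\ne\emptyset$. Lemma 3(a) gives $c(\mathcal S_s)\le c_\infty$.

(a) By Lemmas 1 and 2, $J_a$ extends continuously to $\bar{\mathbb R}$ with $J_a(\pm\infty)=\ln2$. Let $Y$ be the compact set of vectors $(J_a(v_a)/\Delta_a)_{a\in\mathcal B}$, where $v$ ranges over the closure of $\{(x_a^Tu)_{a\in\mathcal B}:u\in\mathcal U\}$ in $\bar{\mathbb R}^{\mathcal B}$. By (F7), each point of $Y$ is coordinatewise at least a point that comes from some $u\in\mathcal U$.

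Normalize $(\eta_a\Delta_a)_a$ to a probability vector $w$. Then (F2) gives
$$\frac1{c_\infty}=\max_w\min_{y\in Y}w^Ty=\min_{y\in\operatorname{conv}Y}\max_ay_a.$$
The last minimum is attained at a finite convex combination. So there are finitely many $u_i\in\mathcal U$ and probabilities $p_i$ with
$$\sum_ip_iJ_a(x_a^Tu_i)\le\Delta_a/c_\infty\qquad\forall a\in\mathcal B.$$
Let $s^2\ge\max_{a,i}(\sigma_a^2+(x_a^Tu_i)^2)$. Then $K_a=J_a$ at all these points. If $\eta$ is feasible for $\mathcal S_s$, averaging its constraints with weights $p_i$ gives $1\le\sum_a\eta_a\Delta_a/c_\infty$.

(b) Let $s\ge s_*$ and let $\eta$ be feasible for $\mathcal S_s$. Take $u\in\mathcal U$. One of $\pm u/\|u\|_E$, say $u'$, lies in $\mathcal U$. It satisfies $|x_a^Tu'|\le\min\{\Delta_a,|x_a^Tu|\}$. By Lemma 3(a) and (b),
$$\sum_a\eta_aJ_a(x_a^Tu)\ge\sum_a\eta_aJ_a(x_a^Tu')=\sum_a\eta_aK_a(x_a^Tu')\ge1.$$
So $\eta$ is feasible for $\mathcal S_\infty$.

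(c) For linearly independent features, the shifts $x_a^Tu$, $a\in\mathcal B$, can be chosen freely. Since $K_a(0)=0$, the program reduces to
$$c(\mathcal Z)=\sum_{a\in\mathcal B}\frac{\Delta_a}{\inf_{v\ge\Delta_a}K_a(v)}.\tag{4}$$
Suppose $s^2<\sigma_b^2+\Delta_b^2$. For $v\ge\Delta_b$, the law $\bar P_b^v$ has variance greater than $s^2$, so it is not in $\mathcal S_s$. Thus $K_b(v)>J_b(v)\ge J_b(\Delta_b)$. By lower semicontinuity on $[\Delta_b,\infty]$, the infimum of $K_b$ there also exceeds $J_b(\Delta_b)$. In (4), the term of $b$ is strictly smaller for $\mathcal S_s$ than for $\mathcal S_\infty$, and no other term is larger. ∎

### Proof of Theorem 4

Let $\eta^0$ be feasible for the program defining $c_0$. Apply (F5) on $E$ to $y_a(u)=x_a^Tu/\tau_a$, $a\in\mathcal B$, and put $\eta=\eta^0+2mp$. For $u\in\mathcal U$, let $h=\max_ay_a(u)^2$. Lemma 3(c) gives
$$\sum_a\eta_aJ_a(x_a^Tu)\ge\frac{\frac12\sum_a\eta_a^0y_a(u)^2+m\sum_ap_ay_a(u)^2}{1+h}\ge\frac{1+h}{1+h}=1.$$
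So $\eta$ is feasible for $\mathcal S_\infty$. Its cost exceeds that of $\eta^0$ by at most $2m\Delta_{\max}$.

For the last claim, take linearly independent features and equal positive gaps. By (4), $c(\mathcal S_\infty)\ge m\Delta_{\max}/\ln2$, whereas $c_0\to0$ as the variances tend to zero. ∎

### Proof of Theorem 5

Put $\Lambda=s\sqrt{2\ln s}$, and let $K_a$ refer to $\mathcal G_s$. Limits are taken as $s\to\infty$. Fix $\varepsilon\in(0,1/2)$.

*Lower bound.* Fix $v\ne0$ and put $p=(1+\varepsilon)|v|/\Lambda$. Let $Q$ be the law of $W_a+(v/p)(\zeta-p)$, where $\zeta$ is an independent Bernoulli variable with mean $p$. By (F6), its squared sub-Gaussian parameter is at most
$$\sigma_a^2+\frac{\Lambda^2}{(1+\varepsilon)^2}\cdot\frac{1+o(1)}{2\ln s},$$
which is below $s^2$ for large $s$. Since $Q\ge(1-p)P_a^v$, we get $K_a(v)\le-\ln(1-p)$. As $\varepsilon$ is arbitrary and $K_a(0)=0$,
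$$\limsup\Lambda K_a(v)\le|v|\qquad\forall v\in\mathbb R.\tag{5}$$

Suppose $\liminf c(\mathcal G_s)/\Lambda$ is finite. Choose feasible vectors $\eta^s$ within one of optimal. Pass to a subsequence that attains this lower limit and has $\eta_a^s\Delta_a/\Lambda\to w_a$. If $\|u\|_E=1$, then $u$ or $-u$ is in $\mathcal U$. Its constraint and (5) give $\sum_aw_a|x_a^Tu|/\Delta_a\ge1$. Hence the lower limit, which equals $\sum_aw_a$, is at least $\pi_1$.

*Upper bound.* Let $[z]$ denote $z$ clipped to $[-\Lambda,\Lambda]$. Put $\gamma=(1-\varepsilon)/\Lambda$ and $g(z)=1-\gamma[z]\ge\varepsilon$. Every $Q\in\mathcal G_s$ is centered, so
$$\Big|\int[z]\,dQ\Big|\le2\int_\Lambda^\infty e^{-z^2/(2s^2)}dz\le\frac{2s^2}\Lambda e^{-\Lambda^2/(2s^2)}=\sqrt{\frac2{\ln s}}.$$
By (F1), $K_a(v)\ge\mathbb E\ln g(W_a-v)-\gamma\sqrt{2/\ln s}$.

We have $\ln(1+y)\ge y-y^2/(2\varepsilon^2)$ for $y\ge\varepsilon-1$, and $|z-[z]|\le z^2/\Lambda$. Hence
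$$\mathbb E\ln g(W_a-v)\ge\gamma v-O(\Lambda^{-2})\quad\text{uniformly for }0\le v\le\Delta_{\max}.$$
The left side is nondecreasing in $v$. Negative $v$ is handled by $g(-z)$. Thus, uniformly over $v\in\mathbb R$,
$$\Lambda K_a(v)\ge(1-\varepsilon)\min\{|v|,\Delta_{\max}\}-o(1).\tag{6}$$

Let $w$ attain $\pi_1$ and put $\eta_a=\Lambda w_a/((1-2\varepsilon)\Delta_a)$. Every $u\in\mathcal U$ satisfies $\min\{|x_a^Tu|,\Delta_{\max}\}\ge|x_a^Tu|/\|u\|_E$. By (6), the constraint sum is at least $(1-\varepsilon)/(1-2\varepsilon)-o(1)$, uniformly in $u$. So $\eta$ is feasible for large $s$, and $c(\mathcal G_s)\le\Lambda\pi_1/(1-2\varepsilon)$. Let $\varepsilon\to0$.

*Range of $\pi_1$.* We include the classical argument. Put $y_a(u)=x_a^Tu/\Delta_a$. By (F5),
$$\|u\|_E^2\le m\sum_ap_ay_a(u)^2\le\|u\|_E\,m\sum_ap_a|y_a(u)|,$$
so $\pi_1\le m$.

For an optimal $w$, put $q(u)=\sum_aw_ay_a(u)^2$. Cauchy–Schwarz gives $y_b(u)^2\le\|u\|_E^2\le\pi_1q(u)$. For a $q$-orthonormal basis $e_1,\dots,e_m$ of $E$, it follows that $\sum_iy_b(e_i)^2\le\pi_1$. Therefore $m=\sum_bw_b\sum_iy_b(e_i)^2\le\pi_1^2$.

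For linearly independent features, shifting one arm at a time forces $w_a\ge1$ for each of the $m$ arms in $\mathcal B$. So $\pi_1=m$.

For the other extreme, take a single arm set with features $(1,0)$ and $(0,z)$, $z\in\{\pm1\}^m$, and let $\theta_*=(1,0)$. All positive gaps equal one, and $E$ is $\mathbb R^m$ with the $\ell_1$ norm. For uniform $z$, Khintchine's inequality (Szarek 1976) gives $\mathbb E|z^Tu|\ge\|u\|_2/\sqrt2\ge\|u\|_1/\sqrt{2m}$. Equal weights with total $\sqrt{2m}$ are therefore feasible. ∎

### Proof of Theorem 6

Since $\alpha_t=t^{-A+o(1)}$, we have $\kappa_t=(2As+o(1))\ln t$. Denote the best arm by $*$.

List the noise values of each arm in the order of its plays. Almost surely, the first $T$ values are $O(\sqrt{\ln T})$, by sub-Gaussianity and the Borel–Cantelli lemma. By the law of the iterated logarithm, the sum of the first $n$ values is almost surely $O(\sqrt{n\ln\ln T})$, uniformly in $n\le T$.

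Fix such a sample path. By Fatou's lemma, it suffices to prove the bound for $\sum_{t\le T}\Delta_{a_t}$. We may restrict attention to a sequence of horizons along which this sum is $O(\ln T)$. For large $T$ there is then a round $t\in[T/2,T]$ in which $*$ is played and $n_*\ge T/3$. All quantities below refer to this round.

*Step 1: comparing indices.* We have $H_{aa}\le\min\{1/n_a,S^2/\lambda\}$ and $\sum_bn_bH_{ab}^2\le H_{aa}$. If $Z_a$ is the sum of the observed noise values of arm $a$, then
$$\|\hat\theta-\theta_*\|_V\le\sqrt\lambda L+\sum_a|Z_a|\sqrt{H_{aa}}=O(\sqrt{\ln\ln T}).$$
All fitted residuals are therefore $O(\sqrt{\ln T})$. Hoeffding's inequality gives $\hat q_*=O(\sqrt{H_{**}}\ln T)$. Also $D_*^2\le H_{**}S^2/\lambda$ and $H_{**}\le3/T$. So the index of $*$ is at most $\mu_*+o(1)$.

No other index is larger. In particular all indices are finite, so the past features span $\mathbb R^d$. The bootstrap distribution is symmetric, so $\hat q_a\ge0$. Together with $\mu_a\le2SL$, this gives
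$$\kappa_tD_a\le\Delta_a+o(1)+O\big(\sqrt{H_{aa}\ln\ln T}\big)\qquad\forall a.\tag{7}$$

*Step 2: the last term vanishes.* Let $n\ge1$ be the largest integer such that the arms with $n_b\ge n$ span $\mathbb R^d$. There are finitely many spanning subsets of arms, so $\|V^{-1}\|=O(1/n)$.

The arms with $n_b>n$ are orthogonal to some unit vector $u$, which can be taken from a fixed finite set. Some arm $a$ with $n_a=n$ has $x_a^Tu\ne0$. Then
$$H_{aa}\ge\frac{(x_a^Tu)^2}{u^TVu}\ge\frac{(x_a^Tu)^2}{\lambda+AS^2n}=\Omega(1/n),\qquad D_a\ge\sqrt{nH_{aa}^3}=\Omega(1/n).$$
Now (7) yields $1/n=O(\sqrt{\ln\ln T}/\ln T)$. Hence $\|V^{-1}\|\ln\ln T\to0$, and (7) becomes
$$\kappa_tD_a\le(1+o(1))\Delta_a\qquad\forall a\ne*.\tag{8}$$

*Step 3: summing the corrections.* In this step, sums run over the suboptimal arms with nonzero features. Cauchy–Schwarz gives $\sum_bn_bH_{ab}^2\sqrt{H_{bb}}\le\sqrt{H_{aa}}\,D_a$. Pairing the terms $(a,b)$ and $(b,a)$, we obtain
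$$\sum_an_aD_a\ge\sum_{a,b}n_an_bH_{ab}^2\sqrt{\frac{H_{bb}}{H_{aa}}}\ge\sum_{a,b}n_an_bH_{ab}^2=\operatorname{tr}(C^2),$$
where
$$C=V^{-1/2}\Big(\sum_an_ax_ax_a^T\Big)V^{-1/2}=I-\lambda V^{-1}-n_*V^{-1/2}x_*x_*^TV^{-1/2}.$$
The last term has rank at most one, and $\|V^{-1}\|\to0$. So $C$ has $d-1$ eigenvalues that are at least $1-o(1)$. By (8),
$$\sum_{i\le T}\Delta_{a_i}\ge\sum_an_a\Delta_a\ge(1-o(1))\kappa_t(d-1)=\big(2A(d-1)s-o(1)\big)\ln T.\qquad∎$$
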